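# Flow Networks with Linear Features Can Be Sampled Exactly Before They Are Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

A GFlowNet samples objects in proportion to their reward when its edge flows balance at every state. Existing training guarantees need data that cover the state space, which is usually exponentially large. We ask what can be done knowing only that the model class contains a balanced flow. When flows are nonnegative combinations of $d$ nonnegative features, we draw an **exact** sample from an untrained model with at most $3d+1$ trajectories in expectation, on any directed acyclic graph. The same procedure yields an infinite stream of independent exact samples, all but $d$ of which cost one trajectory. Learning exact weights, in contrast, can take exponential time. If the features have arbitrary signs and match a balanced flow only within a factor $\kappa$, we still sample to error $\delta$ in expected time polynomial in $d$, $\kappa$, the horizon, the bit precision and $\log(1/\delta)$. If it is the *logarithm* of the flow that is linear in the features, sampling can require exponentially many queries, even when the model class is exactly right.

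## 1 Introduction

GFlowNets (Bengio et al., 2021) build an object $x$ by walking through a directed acyclic graph (DAG), choosing each edge in proportion to a predicted flow. If in-flow equals out-flow everywhere, then $x$ is generated with probability proportional to its reward $R(x)$.

The training guarantee of that paper, its Proposition 3, rests on two hypotheses. The first is *realizability*: some parameter value gives a consistent flow. The second is that the loss is minimized under a behavior policy that covers every trajectory. In their molecule domain, with up to $10^{16}$ states, almost no state will ever be visited.

**We therefore ask whether realizability alone is enough to sample in proportion to the reward, at a cost that does not grow with the number of states.**

Bengio et al. consider predicting either the flow or its logarithm, and adopt the second for numerical reasons. For predictors that are linear in fixed features, this choice decides the answer.

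Our contributions are the following:

- We show that fitting the violated flow equations while maximizing the root flow has total variation error at most $d$ in expectation, summed over the whole of training (Proposition 2).
- We turn this learner into an exact sampler that uses $3d+1$ trajectories in expectation (Proposition 3). Both bounds are optimal up to constants (Proposition 5).
- We give a sampler that runs in expected polynomial time when the best linear predictor is wrong by a polynomial factor (Proposition 4). This extends the sampler of Sinclair and Jerrum (1989) from a given estimate on a tree to an unknown combination of features on a DAG.
- We prove that realizability of the log-flow gives no such guarantee (Proposition 6).

## 2 Sampling from Flow Networks with a linear flow predictor

Consider a finite DAG whose root $s_0$ is the only state without parents. Let $\mathcal X\not\ni s_0$ be the set of states without children. A trajectory is a path from $s_0$ to $\mathcal X$, and has at most $H$ edges. The reward $R$ is positive on $\mathcal X$ and zero elsewhere. Our target is
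$$p(x)=R(x)/Z,\qquad Z=\sum_{x\in\mathcal X}R(x).$$

For a nonnegative function $F$ on the edges, write
$$\mathrm{in}_F(s)=\sum_{e\text{ into }s}F(e),\qquad \mathrm{out}_F(s)=R(s)+\sum_{e\text{ out of }s}F(e),\qquad Z_F=\mathrm{out}_F(s_0).$$
A state $s\ne s_0$ is *balanced* if $\mathrm{in}_F(s)=\mathrm{out}_F(s)$. We call $F$ *consistent* if all these states are balanced; summing their equations then gives $Z_F=Z$. The policy $\pi_F$ picks an outgoing edge in proportion to $F$, or uniformly if all have zero flow. We also write $\pi_F$ for the law of its terminal state, and $\mathrm{TV}$ for total variation distance.

Each edge has a feature vector $\varphi(e)\in\mathbb R^d$, and the predictor is
$$F_w(e)=w^\top\varphi(e).$$
The individual features need not obey any conservation law. A *query* at $s$ returns $R(s)$ and the edges into and out of $s$, with their endpoints and features. This is the information needed to evaluate the flow-matching loss at $s$. Arithmetic is exact, and $Z$ is unknown.

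### 2.1 Forward and Backward Walks

A *forward walk* follows $\pi_F$ from $s_0$. A *backward walk* starts at a terminal state and repeatedly picks an incoming edge in proportion to $F$, until it reaches $s_0$. Either walk *fails* as soon as it meets an unbalanced state, the terminal state included. Otherwise it is *clean*.

Let $\alpha_F$ be the probability that a forward walk fails. Let $a_F(x)$ be the probability that a backward walk from $x$ is clean.

**Proposition 1.** *Let $F\ge0$ satisfy $Z_F\ge Z$. Then*

*(a) a forward walk is clean and ends at $x$ with probability $R(x)a_F(x)/Z_F$;*

*(b) $\mathrm{TV}(\pi_F,p)\le\alpha_F$.*

*Proof.* Take a trajectory $s_0,\dots,s_n=x$ whose edges $e_i$ have positive flow and whose non-root states are balanced. Its forward and backward probabilities are
$$\frac{\prod_iF(e_i)}{Z_F\prod_{0<i<n}\mathrm{out}_F(s_i)}\qquad\text{and}\qquad\frac{\prod_iF(e_i)}{R(x)\prod_{0<i<n}\mathrm{in}_F(s_i)}.$$
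Their ratio is $R(x)/Z_F$, and summing over such trajectories gives (a).

Both $\pi_F(x)$ and $p(x)$ are therefore at least $R(x)a_F(x)/Z_F$. These common lower bounds sum to $1-\alpha_F$, which gives (b). ∎

The condition $Z_F\ge Z$ is essential. Without it, a model can ignore a mode entirely and never fail.

### 2.2 Maximizing the Root Flow

In this subsection and the next we assume **linear realizability**: we know a polytope $W\subset\mathbb R^d$ on which $F_w\ge0$, and $F_{w^*}$ is consistent for some unknown $w^*\in W$. For nonnegative features one can take $W=[0,B]^d$. None of our bounds on walks depends on $B$.

We keep a buffer $C$ of states, initially empty. The *current flow* is $F_w$, where $w$ solves the linear program
$$\text{maximize } Z_{F_w}\quad\text{subject to } w\in W \text{ and every } s\in C \text{ is balanced.}\tag{1}$$
Whenever a forward walk under the current flow fails, we add the state at which it failed to $C$ and solve (1) again.

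**Proposition 2.** *Under linear realizability:*

*(a) the current root flow never increases, it is always at least $Z$, and $|C|\le d$;*

*(b) if one forward walk is made per round and $F_t$ is the current flow in round $t$, then*
$$\mathbb E\sum_{t=1}^\infty \mathrm{TV}(\pi_{F_t},p)\le d.$$

*Proof.* The feasible set of (1) shrinks and always contains $w^*$. This gives the claims about the root flow.

Balance at $s$ is an equation $\ell_s(w)=R(s)$, with $\ell_s$ a linear form. Suppose $s$ is added while the current weights are $w$. The forms of the states already in $C$ vanish at $w-w^*$, and $\ell_s$ does not. The forms in the buffer are thus linearly independent, so $|C|\le d$.

By Proposition 1, the expectation in (b) is at most $\mathbb E\sum_t\alpha_{F_t}$. This is the expected number of failures, which is at most $d$. ∎

In particular, the policy of a uniformly random round among the first $\lceil d/\varepsilon\rceil$ has expected error at most $\varepsilon$.

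### 2.3 Exact Sampling

Proposition 2 does not give an exact sampler, because an unbalanced state may be too rare to find. Our remedy is to correct for such a state only in the runs that meet it.

Clean walks already supply the part $R(x)a_F(x)$ of each reward. After a failure we supply the rest, $R(x)(1-a_F(x))$. To do so we sample recursively with the enlarged buffer, and keep a sample only if a backward walk under the *old* flow fails. This takes about $1/\alpha_F$ attempts but is needed only with probability $\alpha_F$.

The symbol $\bot$ means "no sample". All calls share the same buffer.

> **DRAW**$(U)$, where $U$ is at least the current root flow.
>
> 1. Keep a local copy $F$ of the current flow. With probability $1-Z_F/U$, return $\bot$.
> 2. Make a forward walk under $F$. If it is clean, return its endpoint.
> 3. Add the state at which it failed to $C$ and solve (1) again.
> 4. Repeat $y\leftarrow$ DRAW$(Z_F)$ until $y=\bot$ or a backward walk from $y$ under $F$ fails. Return $y$.

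The sampler repeatedly calls DRAW with $U$ equal to the current root flow, and outputs every result other than $\bot$.

**Proposition 3.** *Under linear realizability:*

*(a) the outputs are independent, each with law exactly $p$;*

*(b) the first $N$ outputs take at most $(2d+1)N+d$ walks in expectation;*

*(c) over the infinite run, (1) is solved at most $d+1$ times, and all but at most $d$ of the top-level calls consist of one clean forward walk.*

*Proof.* We prove the following claim by downward induction on $k$. Conditionally on any past, a call DRAW$(U)$ that starts with $|C|\ge k$

- halts almost surely;
- returns each $x$ with probability $R(x)/U$;
- makes in expectation at most $(d-k+1)Z/U$ clean forward walks and at most $(d-k)Z/U$ backward walks, nested calls included.

Write $\alpha=\alpha_F$ and $a=a_F$. Proposition 1(a) gives
$$1-\alpha=\sum_x R(x)a(x)/Z_F\le Z/Z_F\le1.\tag{2}$$
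If $\alpha=0$, then (2) forces $a\equiv1$ and $Z_F=Z$, and the claim follows. This covers $k=d$, since no further failure is then possible.

Suppose $\alpha>0$. The calls in step 4 start with $|C|\ge k+1$. Their argument $Z_F$ is at least the current root flow by Proposition 2(a), so the induction hypothesis applies. Whatever happened earlier, an iteration of step 4 has three kinds of outcome:

- it stops with $x$, with probability $R(x)(1-a(x))/Z_F$;
- it stops with $\bot$, with probability $1-Z/Z_F$;
- it continues, with probability $1-\alpha$, by (2).

The number of iterations is therefore geometric with mean $1/\alpha$. The call halts almost surely, and it returns $x$ with probability
$$\frac{Z_F}{U}\left[\frac{R(x)a(x)}{Z_F}+\alpha\cdot\frac1\alpha\cdot\frac{R(x)(1-a(x))}{Z_F}\right]=\frac{R(x)}U.$$
By (2), its expected number of clean forward walks is at most
$$\frac{Z_F}U\left[(1-\alpha)+\alpha\cdot\frac1\alpha\cdot(d-k)\frac Z{Z_F}\right]\le(d-k+1)\frac ZU.$$
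Each iteration makes one backward walk of its own with probability $Z/Z_F$, and at most $(d-k-1)Z/Z_F$ nested ones in expectation. The same computation then bounds the backward walks by $(d-k)Z/U$. This proves the claim.

Given the past, each top-level call returns $x$ with probability proportional to $R(x)$, which gives (a).

Each top-level call makes, in conditional expectation, at most $2d+1$ times its success probability in clean forward walks and backward walks. The sum of these success probabilities up to the $N$-th success has expectation $N$. At most $d$ forward walks ever fail. These facts give (b), and the last one also gives (c). ∎

### 2.4 Features That Are Only Roughly Right

Now suppose that the features have arbitrary signs and match a consistent flow only within a factor $\kappa$. Exact balance is no longer a valid constraint. Even with the best weights, the errors of $\pi_{F_w}$ can compound along a trajectory. Sampling nevertheless remains tractable.

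**Proposition 4.** *Let $H$, $\kappa\ge1$ and an integer $b\ge1$ be known. Suppose there are a consistent flow $F^*$ and a vector $w^*\in\mathbb R^d$ such that, on every edge,*
$$F^*(e)\le F_{w^*}(e)\le\kappa F^*(e),\qquad F_{w^*}(e)\ge2^{-b}\|\varphi(e)\|>0,\qquad \|w^*\|\le2^b.$$
*Then, for every $\delta\in(0,1/2]$, one can sample within total variation $\delta$ of $p$ using $\mathrm{poly}(d,H,\kappa,b,\log(1/\delta))$ queries in expectation. The number of arithmetic operations per query is polynomial in $d$ and the maximum degree.*

The proof is in Appendix A.1. The parameter $b$ plays the role of bit precision, so the weights may be uncertain over an exponential range.

The algorithm keeps an ellipsoid of plausible weights. It uses an upper bound on their predictions as the conductances of a random walk that may move both forward and backward.

The key estimate says that, under any conductances dominating $F^*$, an excursion from the root spends little time on edges where the conductance is close to $F^*$. A long excursion therefore shows that the model overestimates the flow along it. This gives a *linear* constraint on $w$, which cuts the ellipsoid. When long excursions become rare, short ones reach almost all of the reward.

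## 3 Related Work

Quantitative GFlowNet training guarantees assume some form of coverage. Yu (2025) gives a sample bound linear in the number of states, under a lower bound on every visitation probability. Hu et al. (2026) prove convergence rates for parameterized models, and convert them into sampling accuracy through a coverage ratio. Brunswic (2026) studies convergence and error bounds with a frozen backward policy. To our knowledge, no earlier GFlowNet guarantee depends on the dimension of the model alone, or gives exact samples from realizability. The path identity in Proposition 1 is the trajectory balance identity of Malkin et al. (2022).

Choosing an optimistic model that fits the data, and counting linearly independent mistakes, are established ideas in reinforcement learning (Wen and Van Roy, 2013; Jiang et al., 2017). Proposition 2 adapts them to flows. Optimism has also been applied to reward-tilted sampling (Pedramfar and Ravanbakhsh, 2026). For return maximization, linear realizability of the optimal value functions does not give a polynomial-time algorithm unless NP = RP (Kane et al., 2022). The flow equations contain no maximum, which is why the optimistic step (1) is a linear program.

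Adaptive rejection sampling (Gilks and Wild, 1992) and A\* sampling (Maddison et al., 2014) are exact, but need upper bounds that are valid throughout the space. DRAW uses only an upper bound on the total mass $Z$. Its fourth step is the rejection loop used to simulate a maximal coupling (Thorisson, 2000; Jacob et al., 2020). That loop normally presupposes a sampler for the target. Here recursion supplies the sampler, and the dimension bounds the depth of the recursion.

The closest work to Proposition 4 is the walk of Sinclair and Jerrum (1989), which samples the leaves of a tree from approximate subtree counts. Rohatgi et al. (2025) extend it to approximate value functions with average-case errors. Both take the approximation as given, whereas we must search for it in a $d$-dimensional space. Our proof uses the energy method for electrical networks (Lyons and Peres, 2016), shallow ellipsoid cuts (Grötschel et al., 1988), the device of Karp and Luby (1983) for avoiding double counting, and randomized accuracy levels in the spirit of Rhee and Glynn (2015).

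## 4 Lower Bounds

We now show that (A) the bounds of Propositions 2 and 3 are tight, (B) exact sampling can be exponentially cheaper than exact learning, and (C) the positive results fail for log-flow predictors. The proofs are in Appendix A.2.

### 4.1 Linear predictors

**Proposition 5.** *There are linearly realizable instances with the following properties.*

*(a) Drawing one sample within total variation $1/4$ of $p$ needs $\Omega(d)$ queries or walks in expectation.*

*(b) Let $d$ be even, $H\ge3$, and let $\eta\le1$ be a positive multiple of $2^{2-H}$. Any algorithm that returns weights $w\in W\setminus\{0\}$ after at most $d/(32\eta)$ queries or walks has $\mathbb E\,\mathrm{TV}(\pi_{F_w},p)\ge\eta/64$ on some instance.*

*(c) Always returning such weights with $\pi_{F_w}=p$ needs $\Omega(d\,2^H)$ queries or walks in expectation.*

So in the worst case, learning weights to accuracy $\varepsilon$ costs $\Theta(d/\varepsilon)$ walks, while an exact sample costs $\Theta(d)$.

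### 4.2 Log-linear predictors

**Proposition 6.** *For each $n$ there are an explicit DAG with $H=n+1$ and degree $O(n^2)$, explicit features in $\{0,1\}^d$ with $d=O(n^3)$, and a family of rewards, such that:*

*(a) each reward has a consistent flow of the form $\exp(\theta^\top\varphi(e))$, with $\|\theta\|\le\mathrm{poly}(n)$;*

*(b) sampling within total variation $1/4$ of $p$ needs $\Omega(2^n)$ queries in expectation for some reward in the family;*

*(c) if the reward is given by a circuit, an expected polynomial-time sampler of this accuracy would imply NP = RP.*

The query bound relies on several trajectories reaching the same object. On a tree with known features, $\log R$ would be linear in $\theta$, and $d$ well-chosen reward values would determine $R$.

## 5 Discussion & Limitations

Realizability suffices for sampling when the flow is linear in the features. It suffices exactly when the fit is exact, and to any accuracy when the fit is off by a polynomial factor. It does not suffice when the log-flow is linear. The sampler also never has to identify a consistent flow: it pays for a violated equation only when it meets one.

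**Limitations.** Our features are fixed and our rewards are noiseless. We analyze linear programs and ellipsoid updates, not gradient descent, and we report no experiments. The costs in Propositions 3 and 4 are expectations, and cutting off the rare long runs introduces bias. We do not know whether a worst-case cost polynomial in $\log(1/\delta)$ is possible. The sampler of Proposition 4 is iterative, and we have not optimized its polynomial. Proposition 6 is a worst-case statement and does not predict poor performance on natural tasks.

## A Appendix

### A.1 Proof of Proposition 4

#### A.1.1 Random walks on a dominating network

A *network* $(c,U)$ gives each DAG edge a conductance $c(e)>0$, and joins a new vertex $o$ to $s_0$ with conductance $U>0$. Let $c(s)$ be the total conductance at $s$. The *random walk* ignores edge directions, picks an incident edge in proportion to its conductance, and stops at the time $T$ when it reaches $o$. The network is *dominating* if $c\ge F^*$ and $U\ge Z$.

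For a function $g$ on the states, define
$$\mathcal E(g)=Ug(s_0)^2+\sum_{e=(s,s')}c(e)\,(g(s)-g(s'))^2.$$
This form is positive definite because the graph is connected.

Decompose $F^*$ into trajectories $\tau$ with weights $f_\tau\ge0$. The weights of the trajectories through $e$ sum to $F^*(e)$, and those of the trajectories ending at $x$ sum to $R(x)$. Along $\tau$, each value $g(s)$ is $g(s_0)$ plus at most $H$ increments. Cauchy–Schwarz therefore gives, for a dominating network,
$$\sum_\tau f_\tau\max_{s\in\tau}g(s)^2\le(H+1)\,\mathcal E(g).\tag{3}$$

**Lemma 1.** *In a dominating network, start the random walk at $s_0$. Let $V$ be the sum of $F^*(e)/c(e)$ over the DAG edges it crosses, with multiplicity. With $\lambda=1/(4H(H+1))$,*
$$\Pr[V>v]\le2(1+\lambda)^{-v}.$$

*Proof.* Let $D=\mathrm{diag}(c(s))$. Let $A(s,s')$ be the sum of $c(e)+\lambda F^*(e)$ over the edges joining $s$ and $s'$. By (3),
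$$g^\top(D-A)g=\mathcal E(g)-2\lambda\sum_{e=(s,s')}F^*(e)g(s)g(s')\ge\big(1-2\lambda H(H+1)\big)\mathcal E(g)=\tfrac12\mathcal E(g).$$
So the largest eigenvalue of $D^{-1/2}AD^{-1/2}$ is below 1. This matrix is nonnegative, so its spectral radius is below 1 as well.

Let $h(s)=\mathbb E_s\prod(1+\lambda F^*(e)/c(e))$, the product running over the DAG edges crossed. Summing over the length of the walk,
$$h=\sum_{k\ge0}(D^{-1}A)^kD^{-1}U\mathbf 1_{s_0}=U(D-A)^{-1}\mathbf 1_{s_0}.$$
Hence $Uh(s_0)=h^\top(D-A)h\ge\frac12Uh(s_0)^2$, and $h(s_0)\le2$.

Since $(1+\lambda)^t\le1+\lambda t$ for $t\in[0,1]$, we get $\mathbb E(1+\lambda)^V\le2$. Markov's inequality finishes the proof. ∎

Fix an integer $L\ge H+1$ and put $u(s)=\Pr_s[T>L]$. A *trial* picks $t$ uniformly in $\{0,\dots,L-1\}$ and runs the random walk from $s_0$ for $t$ steps. If the walk is then at a terminal state $x$, the trial outputs $x$ with probability $\min(1,R(x)/c(x))$.

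**Lemma 2.** *In a dominating network:*

*(a) a trial outputs $x$ with probability $R(x)(1-u(x))/(UL)$;*

*(b) $\sum_xR(x)u(x)\le2LU\,u(s_0)$.*

*Proof.* Let $Q$ be the transition matrix restricted to the DAG's states. It is self-adjoint for $\langle g,h\rangle=\sum_sc(s)g(s)h(s)$. Domination gives $R(x)\le c(x)$. By reversibility,
$$\frac{Q^t(s_0,x)}{c(x)}=\frac{Q^t(x,s_0)}{c(s_0)}=\frac{\Pr_x[T=t+1]}U.$$
Multiplying by $R(x)$ and averaging over $t$ gives (a).

For (b), note that $u=Q^L\mathbf 1$, that $\mathcal E(g)=\langle g,(I-Q)g\rangle$, and that $\langle g,(I-Q)\mathbf 1\rangle=Ug(s_0)$. For every $t\ge0$, therefore,
$$\langle u,Q^t(I-Q)\mathbf 1\rangle=U\Pr\nolimits_{s_0}[T>L+t]\le Uu(s_0).$$
Taking $t=L$ gives $\mathcal E(u)\le Uu(s_0)$. Summing over $t<L$ gives $\langle u,\mathbf 1-u\rangle\le LUu(s_0)$. Using (3) for the first term below and $R(x)\le c(x)$ for the second,
$$\sum_xRu=\sum_xRu^2+\sum_xRu(1-u)\le(H+1+L)\,Uu(s_0).\qquad∎$$

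#### A.1.2 Learning the conductances

Assume $d\ge2$, adding a zero feature if necessary. We use the following shallow-cut property (Grötschel et al., 1988, §3.3). Take an ellipsoid $\{w:(w-\hat w)^\top\Sigma^{-1}(w-\hat w)\le1\}$ and a vector $\xi\ne0$. The part of the ellipsoid satisfying
$$\xi^\top w\le\xi^\top\hat w+\tfrac1{2d}\sqrt{\xi^\top\Sigma\xi}\tag{4}$$
lies in an explicitly computable ellipsoid, whose volume is smaller by the factor
$$\Big(1+\tfrac3{4(d^2-1)}\Big)^{(d-1)/2}\Big(1-\tfrac1{2(d+1)}\Big)\le e^{-1/(8(d+1))}.$$

Let $\mathcal B$ be the ball of radius $2^{-b}$ about $2w^*$. Every $w\in\mathcal B$ satisfies $F_{w^*}\le F_w\le3F_{w^*}$, and hence
$$F^*\le F_w\le3\kappa F^*.$$
Also, $\mathcal B$ lies in the ball of radius $2^{b+2}$ about the origin. Starting from that ball, a comparison of volumes shows that at most $\Lambda=12d(d+1)(b+1)$ successive cuts can retain $\mathcal B$.

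Let $\beta\in(0,1/2)$ be a failure probability, chosen below, and set
$$v=\frac{\ln(2/\beta)}{\ln(1+\lambda)},\qquad L=\lceil3\kappa(2d+1)v\rceil\ge H+1.$$

> **TRAIN**$(U,\varepsilon)$. Start with the ball of radius $2^{b+2}$, and put $n=\lceil(2L/\varepsilon)\ln(1/\beta)\rceil$.
>
> 1. For the current ellipsoid, let $\sigma(e)=\sqrt{\varphi(e)^\top\Sigma\varphi(e)}$ and $c(e)=|F_{\hat w}(e)|+\sigma(e)$.
> 2. Run $n$ random walks from $s_0$ in $(c,U)$, each for at most $L$ steps. If all reach $o$, or if $\Lambda$ cuts have already been made, return $c$.
> 3. Take a walk that did not reach $o$, with edges $e_1,\dots,e_L$. If $F_{\hat w}(e_i)\le\sigma(e_i)/(2d)$ for some $i$, let $\xi=-\varphi(e_i)$. Otherwise let $\xi=\sum_i\varphi(e_i)/c(e_i)$. Cut by (4) and go to step 1.

TRAIN always takes $O(\Lambda L^2\varepsilon^{-1}\ln(1/\beta))$ queries.

**Lemma 3.** *If $U\ge Z$, then except with probability $(\Lambda+1)(n+1)\beta$, TRAIN returns a dominating network with $\sum_xR(x)u(x)\le\varepsilon U$.*

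*Proof.* While the ellipsoid contains $\mathcal B$, we have $c\ge F_w\ge F^*$ for $w\in\mathcal B$, so the network is dominating. By Lemma 1, except with probability $(\Lambda+1)n\beta$, every walk made in a dominating network has $V\le v$. On this event we check that each cut retains $\mathcal B$. Let $w\in\mathcal B$.

In the first case of step 3,
$$\xi^\top w<0\le\xi^\top\hat w+\sigma(e_i)/(2d).$$
In the second case $F_{\hat w}(e_i)/c(e_i)>1/(2d+1)$ for every $i$, so
$$\xi^\top w\le3\kappa v\le L/(2d+1)<\xi^\top\hat w.$$
Thus (4) holds in both cases.

A walk that missed $o$ after $\Lambda$ cuts would give one more cut retaining $\mathcal B$, which is impossible. So TRAIN returns a dominating network in which all $n$ walks reached $o$.

A network with $u(s_0)>\varepsilon/(2L)$ passes this test with probability at most $\beta$, and at most $\Lambda+1$ networks are tested. Lemma 2(b) now gives the result. ∎

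#### A.1.3 Finding the scale

Put $U_0=2^b\sum_{e\text{ out of }s_0}\|\varphi(e)\|$. The hypotheses give $U_0/(4^b\kappa)\le Z\le U_0$.

Starting from $U=U_0$, run TRAIN$(U,1/8)$. By Lemmas 2 and 3, $L$ times the success probability of a trial then lies in $[Z/U-1/8,\,Z/U]$. Estimate this number from $\lceil32L^2\ln(2/\beta)\rceil$ trials. By Hoeffding's inequality, the error exceeds $1/8$ with probability at most $\beta$.

If the estimate is at most $1/4$, then $Z\le U/2$, so we halve $U$ and repeat. Otherwise we stop, with
$$Z\le U\le8Z.$$
This takes at most $2b+\log_2\kappa+1$ stages, and we impose that limit in every run.

#### A.1.4 Sampling to high accuracy

Training to accuracy $\delta$ would cost order $1/\delta$. Instead, each attempt uses accuracy $2^{-j}$ only with probability $2^{-j}$.

Let $J=\lceil\log_2(32/\delta)\rceil\ge6$. For $1\le j\le J$, let network $j$ be the result of an independent run of TRAIN$(U,2^{-j})$, and let $u_j$ be its function $u$. Each network is computed only when first needed, which does not affect the law of the output. Assume for now that the scale search and all $J$ runs succeed.

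A *$j$-trial* is a trial in network $j$ followed by a filter. If the trial outputs $x$, we run a random walk from $x$ in each network $i<j$, and keep $x$ only if none of these reaches $o$ within $L$ steps. A $j$-trial thus succeeds with output $x$ with probability
$$g_j(x)=\frac{R(x)}{UL}\,(1-u_j(x))\prod_{i<j}u_i(x).$$
Its total success probability $q_j$ is at most $2^{-(j-1)}/L\le2^{-j}$. This follows from Lemma 3 for $j>1$, and from $Z\le U$ for $j=1$.

A *round* picks $j\le J$ with probability $2^{-j}$, and does nothing with the remaining probability. It makes $2^j$ independent $j$-trials and picks $k$ uniformly in $\{1,\dots,J\}$. It then outputs the $k$-th success, if there is one.

The number $S$ of successes is binomial with mean $\mu=2^jq_j\le1$, and
$$\mathbb E[S\,\mathbf 1_{S>J}]=\mu\Pr[\mathrm{Bin}(2^j-1,q_j)\ge J]\le\mu/J!.$$
So $\mathbb E\min(S,J)$ lies between $(1-1/J!)\mu$ and $\mu$. A round therefore picks $j$ and outputs $x$ with probability between $(1-1/J!)g_j(x)/J$ and $g_j(x)/J$.

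The sum over $j$ telescopes:
$$\sum_{j\le J}g_j(x)=\frac{R(x)}{UL}\Big(1-\prod_{j\le J}u_j(x)\Big).$$
Hence a round outputs each $x$ with probability at most $R(x)/(ULJ)$. It outputs something with probability at least
$$\Big(1-\frac1{J!}\Big)\frac{Z-2^{-J}U}{ULJ}\ge(1-9\cdot2^{-J})\frac Z{ULJ}\ge\Big(1-\frac\delta3\Big)\frac Z{ULJ}.$$
Given that there is an output, its law is at most $p/(1-\delta/3)$ pointwise, so it is within total variation $\delta/3$ of $p$.

We run at most $\lceil16LJ\ln(3/\delta)\rceil$ rounds and return the first output. If there is none, which has probability at most $\delta/3$, we return an arbitrary terminal state.

The scale search or one of the $J$ training runs fails with probability at most $\beta\cdot\mathrm{poly}(d,H,\kappa,b,1/\delta,\ln(1/\beta))$. We can make this at most $\delta/3$ with $\ln(1/\beta)=O(\ln(dH\kappa b/\delta))$. The total error is then at most $\delta$.

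Whether or not anything fails, a round that picks $j$ costs $O\big(2^j(\Lambda L^2\ln(1/\beta)+JL)\big)$ queries, including the training of networks $1,\dots,j$. Its expected cost is thus $O\big(J(\Lambda L^2\ln(1/\beta)+JL)\big)$. Since $L=O(d\kappa H^2\ln(1/\beta))$, this cost, the number of rounds and the cost of the scale search are all polynomial as claimed. ∎

### A.2 Proofs of the lower bounds

We use a standard search bound. Suppose a uniformly random one of $M$ terminal states, $y$, has $p(y)\ge4/5$, and the answers to all other queries do not depend on $y$. A sampler with error at most $1/4$ must output $y$ with probability at least $11/20$. If it queries $q$ terminal states on average, Markov's inequality bounds this probability by $1/4+(4q+1)/M$. Hence $q=\Omega(M)$.

**Proof of Proposition 5.** For (a), give the root $d$ terminal children with indicator features, and take $W=[0,4d]^d$. One random child has reward $4d$ and the others have reward 1. A walk visits one terminal state, so the search bound applies.

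For (b), let $m=d/2$ and $n=H-1$. Attach to the root $2m$ complete binary trees of depth $n$, indexed by $(i,j)\in\{1,\dots,m\}\times\{1,2\}$. Identify the corresponding leaves of trees $(i,1)$ and $(i,2)$, and call these two trees *block $i$*. Let $R\equiv1$ on the leaves and $W=[0,1]^d$. On each edge of tree $(i,j)$, including its edge from the root, feature $(i,j)$ is the number of leaves below that edge. Elsewhere it is zero.

Independently in each block, choose a uniform $j_i\in\{1,2\}$ and a uniform set of $\eta2^{n-1}$ pairs of sibling leaves. On the two edges into each chosen pair, alter feature $(i,j_i)$ from $(1,1)$ to $(3/2,1/2)$. Weight 1 on the unaltered features and 0 on the others gives a consistent flow.

A query or a walk reveals the status of at most one pair. Call a block *solved* once an altered pair, or half of all its pairs, has been inspected. A new pair in an unsolved block is altered with probability at most $2\eta$. After $q$ inspections, at most $q/2^{n-2}\le2\eta q$ blocks have had half their pairs inspected. So at most $4\eta q$ blocks are solved in expectation. For $q\le d/(32\eta)$, at least half the blocks are therefore unsolved with probability at least $1/2$. In each unsolved block, $j_i$ is still uniform given all observations.

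Condition on observations with at least half the blocks unsolved. The returned policy enters tree $(i,j)$ with probability $r_{ij}=w_{ij}/\|w\|_1$. Let $r$ be the sum of the $r_{ij}$ over unsolved blocks. These blocks have target mass at least $1/2$, so $\mathrm{TV}\ge1/2-r$.

The two leaves of an altered pair have equal target probabilities, while their policy probabilities differ by $r_{ij_i}2^{-n}$. So we also have
$$\mathrm{TV}\ge\frac\eta4\sum_ir_{ij_i},$$
and the right side has conditional expectation at least $\eta r/8$. Since $\max(1/2-r,\eta r/8)\ge\eta/32$, we obtain (b).

For (c), take $\eta=2^{2-H}$. If a block is unsolved, then either it gets no weight, or with probability at least $1/2$ its altered feature gets positive weight. An algorithm that is always exact must therefore solve every block. With probability at least $1/2$, this takes more than $d/(32\eta)$ inspections. ∎

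**Proof of Proposition 6.** Let $\mathcal X=\{0,1\}^n$ and $K=2^{n+5}$, and put
$$f(z)=\prod_{j=1}^n(z-K^{-j})=\sum_{k=0}^n\gamma_kz^k.$$
Then $\gamma_n=1$ and $\sum_{k<n}|\gamma_k|=\prod_j(1+K^{-j})-1\le2/K$. It follows that $f(1)\ge1/2$, and that $R_0=2\sum_{\gamma_k<0}|\gamma_k|$ lies in $(0,4/K]$.

For a hidden $y\in\mathcal X$, let $z(x)=K^{-\mathrm{dist}(x,y)}$, where dist is Hamming distance. Define
$$R(x)=R_0+f(z(x))=R_0+f(1)\mathbf 1[x=y].$$
Since $2^nR_0\le1/8$, we have $p(y)\ge4/5$.

We next write $R$ as a short sum of strictly positive product functions of the bits. First,
$$R=\sum_{\gamma_k>0}\gamma_kz^k+\sum_{\gamma_k<0}2|\gamma_k|\,(1-z^k/2).$$
Each $z^k$ is a positive product function. Moreover $z^k/2=\prod_it_i$, where $t_i=2^{-1/n}K^{-k\mathbf 1[x_i\ne y_i]}\in(0,1)$, and
$$1-\prod_it_i=\sum_{i=1}^nt_1\cdots t_{i-1}(1-t_i).$$
Normalizing the factors gives
$$R(x)=\sum_{l=1}^mA_l\prod_{i=1}^n\mu_{li}(x_i).$$
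Here $A_l>0$, each $\mu_{li}$ is a strictly positive distribution on $\{0,1\}$, and $m\le n(n+1)$ does not depend on $y$.

Attach $m$ binary prefix trees of depth $n$ to the root, and identify their leaves with $\mathcal X$. In tree $l$, give the edge into the prefix $x_1\cdots x_h$ the flow $A_l\prod_{i\le h}\mu_{li}(x_i)$, for $0\le h\le n$. This flow is consistent.

Its logarithm is linear in $m(2n+1)$ binary features. For each tree, one feature indicates that the edge lies in that tree. The other $2n$ indicate that, in addition, bit $i$ of its prefix is present and equals 0, or is present and equals 1. The parameters $\ln A_l$ and $\ln\mu_{li}(\cdot)$ have magnitude $O(n^3)$, because $|\gamma_k|\ge K^{-n(n+1)/2}$. This proves (a).

Neither the DAG nor the features depend on $y$, so the search bound gives (b).

For (c), take a formula on $n$ variables with at most one satisfying assignment. Set $R(x)=R_0+f(1)\mathbf 1[x\text{ satisfies it}]$. If the formula is satisfiable, this is an instance of the above form, and a sampler truncated at polynomial time finds the assignment with constant probability. Its output can be checked. Valiant and Vazirani (1986) proved that a randomized polynomial-time algorithm deciding satisfiability under this promise implies NP = RP. ∎
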